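# THE LONG-RUN BEHAVIOR OF RANDOM DIFFERENCE EQUATIONS WITH ERGODIC INPUT

Claude

*Autonomous unpublished manuscript*

We consider the recursion

$$X_{n+1}=X_n+af(X_n,U_{n+1}),$$

driven by a stationary ergodic signal, and determine which limits its occupation measures can have when first $n\to\infty$ and then $a\to0$. For a given mean field $F$, the limits that can occur from almost every initial point are exactly the invariant probability measures $\nu$ of $\dot y=F(y)$ with $\int\operatorname{div}F\,d\nu\le0$. Each can be attained from every initial point, without passing to a subsequence of step sizes. In particular, gradient learning with smooth errors and ergodic data can spend asymptotically all its time at a given critical point if and only if the Laplacian of the mean error is non-negative there, even if the point is a strict saddle.

*Keywords*: Random difference equations; averaging; occupation measures; learning algorithms.

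AMS Subject Classification: Primary 37H10, 62L20; secondary 60F15, 37H15

## 1. Introduction

This paper is concerned with the $\mathbb R^d$-valued recursion

$$X^a_{n+1}=X^a_n+af(X^a_n,U_{n+1}),\qquad X_0^a=x,\tag{1.1}$$

where $(U_n)$ is a real stationary ergodic process and $a>0$ is small. Let $F(y)=Ef(y,U_1)$ be the mean field. Burton, Dehling and Rösler [8] proved that, for uniformly Lipschitz $f$, the path almost surely follows the solution of $\dot y=F(y)$ during the first $O(1/a)$ steps. No property of the input beyond ergodicity enters their theorem. We ask what $F$ determines, for the same class of inputs, when the recursion runs forever.

Call a measurable $f$ *admissible* if it is $C^1$ in $x$ and there are $K,c,R>0$ such that, for all $u$,

$$\|D_xf(x,u)\|\le K\ \text{ for all }x,\qquad \langle f(x,u),x\rangle\le-c|x|^2\ \text{ for }|x|\ge R.\tag{1.2}$$

Then $F$ is $C^1$ and satisfies (1.2) as well. Write $B_s=\{|x|\le s\}$. Since (1.2) implies $|f(x,u)|\le K(R+|x|)$, for small $a$ every ball $B_s$ with $s\ge2R$ is mapped into itself and every path enters $B_{2R}$.

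We study the occupation measures

$$\nu_n^{a,x}=\frac1n\sum_{k=0}^{n-1}\delta_{X^a_k}$$

in the metric $\rho(\nu,\nu')=\sup\{\int\phi\,d(\nu-\nu'):|\phi|\le1,\ \operatorname{Lip}\phi\le1\}$. Let $\mathcal M(F)$ be the set of probability measures $\nu$ that are invariant under the flow of $F$ and satisfy

$$\int\operatorname{div}F\,d\nu\le0.\tag{1.3}$$

**Theorem 1.1.** (i) *For every stationary ergodic input and every admissible $f$ with mean field $F$, almost surely*

$$\lim_{a\to0}\ \operatorname*{ess\,sup}_{x\in\mathbb R^d}\ \limsup_{n\to\infty}\rho(\nu_n^{a,x},\mathcal M(F))=0,$$

*where the essential supremum refers to Lebesgue measure.*

(ii) *Let $F$ be a $C^1$ vector field satisfying (1.2), and let $\nu\in\mathcal M(F)$. Let $U_n=T^nU_0$, where $U_0$ is uniform on $[0,1]$ and $T$ is any invertible ergodic transformation preserving Lebesgue measure on $[0,1]$. Then there is an admissible $f$ with mean field $F$ such that, almost surely,*

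$$\lim_{a\to0}\ \sup_{x\in\mathbb R^d}\ \limsup_{n\to\infty}\rho(\nu_n^{a,x},\nu)=0.\tag{1.4}$$

*If $F$ is a gradient, all $f(\cdot,u)$ can be chosen to be gradients.*

For gradient systems, no amount of differentiability imposes a further restriction.

**Theorem 1.2.** *Suppose in Theorem 1.1(ii) that $F=-\nabla\Phi$ with $\Phi\in C^\infty$. Then (1.4) can be achieved with $f(x,u)=-\nabla_x\Phi(x,u)$, where $E\Phi(x,U_1)=\Phi(x)$, each $\Phi(\cdot,u)$ is $C^\infty$, and every $x$-derivative of $\Phi(x,u)-\Phi(x)$ is bounded uniformly in $x$ and $u$.*

For independent inputs it is known that limits of stationary laws are invariant under the mean flow, and that sufficiently exciting noise excludes unstable equilibria [5, 9]. Azizian et al. [4] obtain large deviation asymptotics for independent, nondegenerate gradient noise. For decreasing step sizes, see [12] and the recent pathwise avoidance theorem in [13]. Part (i) combines the usual invariance argument with the volume argument behind Ruelle's positivity of entropy production [14]. Our main contribution is the converse: under ergodicity alone, there is no other constraint.

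At an equilibrium, (1.3) is the non-strict form of the trace criterion of Arnold, Crauel and Wihstutz [3] for stabilization by strong noise. Here the stabilization survives in the limit in which the noise averages out. We borrow the idea of equalizing expansion rates by rare rotations from the work of Mañé and Bochi, see [2, 6]; it is used to create sinks in [7]. Those arguments perturb a single system, whereas our $f$ must serve all small $a$ at once. We achieve this by writing the step size into the state, which leads to a control problem for a curve of points, in the spirit of [1]. A time-sharing scheme then joins the different ranges of $a$.

**Remark 1.3.** In (ii), $T$ may be an irrational rotation or a Bernoulli automorphism, and $E\|f(\cdot,U_1)-F\|_{C^1}$ can be made arbitrarily small. The function $f$ is constructed from $F$, $\nu$ and $T$. We do not claim that every $\nu\in\mathcal M(F)$ occurs for an $f$ given in advance.

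**Example 1.4.** Let $F=-\nabla\Phi$ with

$$\Phi(x_1,x_2)=\tfrac12x_1^2-\log(1+x_1^2)+\tfrac\lambda2x_2^2,\qquad\lambda>0.$$

There are two minima $(\pm1,0)$, where $\Delta\Phi=\lambda+1$, and a saddle at the origin, where $\Delta\Phi=\lambda-1$. The largest limiting fraction of time that typical paths can spend at the saddle is therefore exactly $\min\{1,(1+\lambda)/2\}$.

The motivation in [8] came from neural networks. There $\Phi(x,u)$ is the error of the weights $x$ on the input $u$, and (1.1) is stochastic gradient descent. One hopes that for small $a$ the weights end up near local minima of the mean error $\Phi$. The set $\mathcal M(-\nabla\Phi)$ consists of the probability measures on the critical set with $\int\Delta\Phi\,d\nu\ge0$. Thus ergodicity guarantees that the algorithm finds critical points, and that the trace of the Hessian is non-negative on average. By Theorem 1.2 it guarantees nothing more.

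## 2. Preliminary Results

The first lemma is an infinite-horizon counterpart of [8, Proposition 2.1]. It is all we need for part (i).

**Lemma 2.1.** *Let $B$ be a closed ball, and let $g:B\times\mathbb R\to\mathbb R$ be bounded, measurable and continuous in the first variable. Put $\bar g(x)=Eg(x,U_1)$. Almost surely, for every $\varepsilon>0$ there is $\delta>0$ such that*

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k=0}^{n-1}\big(g(x_k,U_{k+1})-\bar g(x_k)\big)\Big|\le\varepsilon$$

*for all sequences $(x_k)$ in $B$ with $|x_{k+1}-x_k|\le\delta$.*

**Proof.** We may assume $\bar g=0$. Define

$$\omega_\beta(u)=\sup_{|x-y|\le\beta}|g(x,u)-g(y,u)|,\qquad S_{N,k}=\sup_{x\in B}\Big|\frac1N\sum_{j=1}^Ng(x,U_{k+j})\Big|.$$

Then $E\omega_\beta(U_1)\to0$ as $\beta\to0$. The ergodic theorem at the points of a finite $\beta$-net therefore gives $ES_{N,0}\to0$. With $\delta=\beta/N$,

$$\Big|\frac1N\sum_{j=1}^Ng(x_{k+j-1},U_{k+j})\Big|\le S_{N,k}+\frac1N\sum_{j=1}^N\omega_\beta(U_{k+j}).$$

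Averaging over $k$ bounds the upper limit by $ES_{N,0}+E\omega_\beta(U_1)$, almost surely for all $N$ and all rational $\beta$. □

For the rest of this section, $F$ and $\nu$ are as in Theorem 1.1(ii). After scaling, $R=1/2$, so that all invariant probability measures are carried by $B_{1/2}$. Put $B=B_6$, and write $\|\cdot\|$ for the $C^1$ norm of maps on $B$. Constants denoted by $C$ depend only on $F$ and $d$.

A *letter* is a $C^1$ vector field that equals $F$ outside $B_5$, and is a gradient if $F$ is. Fix a smooth cutoff $\chi$, equal to $1$ on $B_4$ and to $0$ outside $B_5$. A $C^2$ function $\Psi$ gives a letter $[\Psi]$ that equals $\nabla\Psi$ on $B_4$. Namely, $[\Psi]=\nabla(\chi\Psi-(1-\chi)\Phi)$ if $F=-\nabla\Phi$, and $[\Psi]=\chi\nabla\Psi+(1-\chi)F$ otherwise. In this sense we speak of constant letters and of the letters $\pm x$.

A letter $g$ is a *control letter* if $\|g-F\|\le C_0$. Here $C_0=C_0(F,d)$ is large enough to include $\pm x$, the constants of norm at most one, and the letters of Lemma 2.5. All letters used below satisfy $\|g-F\|\le C_0+2$. We consider only $a\le a_0\le1/4$, with $a_0$ so small that each $\mathrm{id}+ag$ maps $B$ into itself, $a\|g\|\le1/2$, and the iterates of $\mathrm{id}+aF$ bring every ball into $B_1$.

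A *word* $w=(g_1,\dots,g_n)$ of length $|w|=n$ acts by

$$w^a=(\mathrm{id}+ag_n)\circ\dots\circ(\mathrm{id}+ag_1).$$

Let $\pi_w^a(x)$ be the occupation measure of the first $n$ points of the resulting path from $x$. The word is *$(G,N)$-balanced* if $\|\sum_{i<k\le j}(g_k-G)\|\le N$ for all $0\le i<j\le n$.

**Lemma 2.2.** *Let $\mathcal A$ be a finite set of letters, $G$ a letter with flow $\varphi_t$, and $N>0$. As $a\to0$, we have $\|w^a-\varphi_{a|w|}\|\to0$ uniformly over the $(G,N)$-balanced words $w$ over $\mathcal A$ with $a|w|\le3$.*

**Proof.** We follow [8]. Position and derivative evolve jointly under the fields $\hat g(x,V)=(g(x),Dg(x)V)$. The curve $z(t)=(\varphi_t(x),D\varphi_t(x))$ is bounded and Lipschitz on $[0,3]$, uniformly in $x\in B$. We claim that, uniformly in $x$, $w$ and $n\le|w|$,

$$a\sum_{k<n}\hat g_{k+1}(z(ka))-\int_0^{na}\hat G(z(t))\,dt\to0.$$

Indeed, freezing $z$ on blocks of $\lceil a^{-1/2}\rceil$ steps costs $o(1)$, by uniform continuity. After that, each of the $O(a^{-1/2})$ blocks contributes $O(aN)$. The discrete Gronwall lemma [8, Lemma 2.3] now gives convergence of the positions. Since the $Dg$ are uniformly continuous, a second application gives convergence of the derivatives. □

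A *critical element* is an equilibrium or a closed orbit. It carries a unique invariant probability measure.

**Lemma 2.3.** *For $\eta>0$ there are letters $G_1,\dots,G_q$ with $\|G_i-F\|\le\eta$, and hyperbolic critical elements $\gamma_i\subset B_1$ of $G_i$, whose invariant measures $\nu_i$ satisfy*

$$\rho\Big(\frac1q\sum_i\nu_i,\nu\Big)\le\eta,\qquad\frac1q\sum_i\int\operatorname{div}G_i\,d\nu_i\le\eta.\tag{2.1}$$

**Proof.** The measure $\nu$ is a weak limit of arithmetic means of ergodic measures, and the divergence integral is continuous in the field and the measure. So it suffices to approximate one ergodic measure by measures on hyperbolic critical elements of nearby letters.

Hyperbolicity can always be arranged at the end. Adding $\tau\nabla\operatorname{dist}(\cdot,\gamma)^2$, with the potential cut off near the critical element $\gamma$, preserves $\gamma$ and shifts all its transversal exponents by $2\tau$. If $F$ is a gradient, every ergodic measure sits on an equilibrium, and we are done.

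For an ergodic measure not carried by a critical element, we use Mañé's ergodic closing lemma [11], in Wen's version for flows [16]. It states the following for a $C^1$ field on a closed manifold, any invariant probability measure, and almost every non-equilibrium point $x$. For each $\delta>0$, some field at $C^1$ distance less than $\delta$ has a periodic solution $y(t)$, of some period $p$, that stays within $\delta$ of the original solution from $x$ for $0\le t\le p$.

We apply this to $\chi F$, viewed on a large torus, and cut off the perturbation by $\chi$. Take $x$ typical for Birkhoff's theorem. Since $x$ is not periodic, $p\to\infty$ as $\delta\to0$. The measures on the closed orbits thus converge to the given one. □

Next we find paths that stay near a critical element and depend tamely on $a$.

**Lemma 2.4.** *Let $\gamma\subset B_1$ be a hyperbolic critical element of a letter $G$, with invariant measure $\nu_\gamma$. Given a finite set of letters $\mathcal A$ and $N,\eta>0$, there is $\bar r>0$ such that the following holds for each $r\in(0,\bar r)$ and all sufficiently large $\ell$. For every $(G,N)$-balanced word $w$ over $\mathcal A$ of length $\ell$, there are $C^1$ curves $p_0,p_1:[r,\bar r]\to B_2$ with $w^a(p_0(a))=p_1(a)$ and*

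$$|p_0'(a)|,\ |p_1'(a)|\le e^{\eta a\ell},\tag{2.2}$$

$$\rho\big(\pi_w^a(p_0(a)),\nu_\gamma\big)\le\eta,\qquad\log\det Dw^a(p_0(a))\le a\ell\Big(\int\operatorname{div}G\,d\nu_\gamma+\eta\Big).\tag{2.3}$$

**Proof.** We treat a closed orbit $\gamma(\theta)$, parametrized by time. For an equilibrium, omit the variable $\theta$.

Floquet theory provides a $C^1$ map $(\theta,y)\mapsto\gamma(\theta)+P(\theta)y$ on $\mathbb R\times\mathbb R^{d-1}$, periodic in $\theta$ and a local diffeomorphism near $y=0$. In these coordinates $\varphi_t$ sends $(\theta,0)$ to $(\theta+t,0)$ with derivative $\operatorname{diag}(1,e^{tA})$, where $A$ has no eigenvalue on the imaginary axis. We lift the flow and, for small $a$, the single steps to a strip around $y=0$. Split $y=y^s+y^u$ into stable and unstable parts. Choose a norm $|y|=\max(|y^s|,|y^u|)$ in which, for $t\ge1$, the maps $e^{tA}$ and $e^{-tA}$ contract the respective parts by a factor $\lambda<1$.

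Given $a$, cut $w$ into $n\le a\ell$ pieces whose durations $t_i$, that is, lengths times $a$, lie in $(1,3)$. On the strip $S=\{|y|\le\sigma\}$, the $i$th piece acts as

$$\xi=(\theta,y)\mapsto(\theta+t_i,e^{t_iA}y)+h_i(\xi,a).$$

For any $\kappa>0$, Lemma 2.2 allows us to choose first $\sigma$ and then $\bar r$ so small that $|h_i|\le\kappa\sigma$ and $\|D_\xi h_i\|\le\kappa$ on $S$. A piece has at most $3/r$ letters, so $\partial_ah_i$ is bounded independently of $\ell$ and $w$.

We look for a path whose positions $\xi_0,\dots,\xi_n$ at the cuts lie in $S$ and satisfy $\theta_0=0$, $y_0^s=0$, $y_n^u=0$. With $h_j=h_j(\xi_{j-1},a)$, this amounts to the Lyapunov–Perron equations

$$\theta_i=\sum_{j\le i}(t_j+h_j^\theta),\qquad y_i^s=\sum_{j\le i}e^{(t_{j+1}+\dots+t_i)A}h_j^s,\qquad y_i^u=-\sum_{j>i}e^{-(t_{i+1}+\dots+t_j)A}h_j^u.\tag{2.4}$$

Fix $\beta\in(0,\eta/2]$ with $\lambda e^\beta<1$, and take $\kappa$ small in terms of $\lambda$ and $\beta$. The right-hand sides then define a $\frac12$-contraction of $S^{n+1}$ for the norm $\max_ie^{-\beta i}|\xi_i|$, and its values satisfy $|y_i|\le\kappa\sigma/(1-\lambda)$. Hence there is a unique solution.

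For small $\kappa$ and $\bar r$, the path remains in $S$ between the cuts too. By uniqueness it does not depend on the cutting. One cutting serves for an open set of $a$, so the implicit function theorem shows that the path is $C^1$ in $a$. Differentiating (2.4) gives $|\partial_a\xi_i|\le C'e^{\beta i}$, with $C'$ independent of $\ell$ and $w$. For large $\ell$ this yields (2.2).

On the $i$th piece the path is close to the arc $\gamma(\theta_{i-1}+t)$, $0\le t\le t_i$. By Lemma 2.2 and Liouville's formula, the logarithm of the Jacobian of the piece is close to the integral of $\operatorname{div}G$ over this arc. Both errors tend to zero with $\sigma$ and $\bar r$. The parameter intervals of consecutive arcs fit together up to $\kappa\sigma$, and their total length is $a\ell\ge r\ell$. This proves (2.3) for small $\sigma,\bar r$ and large $\ell$. □

One step with a constant letter $e$ moves $0$ to $ae$. The following letters can then read the step size from the position. The next two lemmas exploit this. We write $I=[r,\bar r]$.

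**Lemma 2.5.** *Let $\Gamma:I\to B_1$ be $C^1$, with $|\Gamma'-e|\le1/2$ for a unit vector $e$. Let $H(a)$ be a continuous family of symmetric matrices, and let $v:I\to\mathbb R^d$ satisfy $v'=H\Gamma'$. If $|v|,\|H\|\le2$, there is a control letter $g$ with $g(\Gamma(a))=v(a)$ and $Dg(\Gamma(a))=H(a)$ on $I$.*

**Proof.** Put $\psi(a)=\int_r^a\langle v,\Gamma'\rangle$ and regard $(\psi,v,H)$ as a 2-jet on $\Gamma(I)$. The Taylor remainder for $v$ is

$$\mathcal R(a,b)=v(b)-v(a)-H(a)(\Gamma(b)-\Gamma(a))=\int_a^b(H(t)-H(a))\Gamma'(t)\,dt,$$

and that for $\psi$ is $\int_a^b\langle\mathcal R(a,t),\Gamma'(t)\rangle\,dt$. Divide these by the first and second power of $|\Gamma(b)-\Gamma(a)|\ge|b-a|/2$, respectively. The quotients are bounded by absolute constants and tend to zero uniformly as $b-a\to0$. Under these conditions, Whitney's extension theorem [10, Chapter I] gives a function $\Psi\in C^2$ with this jet, whose $C^2$ norm on $B$ is bounded in terms of $d$ alone. Take $g=[\Psi]$. □

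**Lemma 2.6.** *There is an integer $k_d$, depending only on $d$, such that the following holds for each $I$ and all sufficiently large $m$.*

(a) *If $p:I\to B_2$ is $C^1$ with $|p'(a)|\le e^{am}$, there are words $w_{\rm out},w_{\rm in}$ of $2m+2$ control letters with $w_{\rm out}^a(0)=p(a)$ and $w_{\rm in}^a(p(a))=0$ on $I$.*

(b) *Given finitely many disjoint closed intervals $I_j\subset I$ and rotations $Q_j\in SO(d)$, there is a word $w_{\rm rot}$ of $k_d(m+2)$ control letters with $w^a_{\rm rot}(0)=0$ on $I$ and $Dw^a_{\rm rot}(0)=Q_j$ on $I_j$.*

**Proof.** (a) Fix a unit vector $e$. Applying the letter $-x$ $2m$ times takes $p(a)$ to $b(a)=(1-a)^{2m}p(a)$. As $m\to\infty$, $b\to0$ in $C^1(I)$, uniformly in $p$. The constant letter $e$ moves $b(a)$ to $\Gamma(a)=ae+b(a)$. Put $v(a)=-e-b(a)/a$ and

$$H=\frac{v'\Gamma'^{\,T}+\Gamma'v'^{\,T}}{|\Gamma'|^2}-\frac{\langle v',\Gamma'\rangle\,\Gamma'\Gamma'^{\,T}}{|\Gamma'|^4}.$$

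For large $m$, Lemma 2.5 supplies a letter that moves $\Gamma(a)$ to $\Gamma(a)+av(a)=0$. This completes $w_{\rm in}$.

For $w_{\rm out}$, put $b(a)=(1+a)^{-2m}p(a)$, which is again small in $C^1(I)$. Apply first $e$, then the letter obtained in the same way from $\Gamma(a)=ae$ and $v(a)=-e+b(a)/a$, and finally $2m$ letters $x$.

(b) For $d=1$ take the empty word. Let $d\ge2$, and fix finitely many unit vectors $\zeta$ for which the matrices $\zeta\zeta^T$ span the symmetric matrices. These generate the Lie algebra of all matrices. Hence the *stretches* $\exp(t\zeta\zeta^T)$, $|t|\le1$, generate the group of matrices with positive determinant. By Baire's theorem and compactness, products of a bounded number of stretches cover a neighborhood of $SO(d)$. Since $t=0$ is allowed, there is a fixed sequence $\zeta_1,\dots,\zeta_{k_d}$ such that the image of

$$\mathcal P(t_1,\dots,t_{k_d})=\prod_i\exp(t_i\zeta_i\zeta_i^T),\qquad|t_i|\le1,\tag{2.5}$$

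is a neighborhood of $SO(d)$. Choose a preimage of $Q_j$ on each $I_j$, and interpolate continuously between the intervals.

It remains to realize one stretch $\exp(t(a)\zeta\zeta^T)$ with continuous $|t(a)|\le1$. Fix a unit vector $e\perp\zeta$ and put

$$h(a)=\frac{\exp(t(a)/m)-1}a.\tag{2.6}$$

Then $|h|\le2$ for $m\ge1/r$. Apply $e$, then $m$ times the letter of Lemma 2.5 for $\Gamma(a)=ae$, $v=0$, $H=h\zeta\zeta^T$, and then $-e$. This word fixes $0$, with derivative $(\mathrm{Id}+ah\zeta\zeta^T)^m=\exp(t\zeta\zeta^T)$. □

**Lemma 2.7.** *Let $M_1,\dots,M_n$ be $d\times d$ matrices with positive determinant and $\|M_i\|\|M_i^{-1}\|\le\kappa$. There are $Q_i\in SO(d)$ with*

$$\|M_nQ_n\cdots M_1Q_1\|\le\kappa\prod_i(\det M_i)^{1/d}.$$

**Proof.** It suffices to keep the condition number of the partial product $P$ at most $\kappa$. Write $P=O_1DO_2$ and the next factor as $O_3D'O_4$. Here $O_i\in SO(d)$, and $D,D'$ are positive diagonal matrices with increasing and decreasing entries, respectively. Insert $Q=O_4^{-1}O_1^{-1}$. The ratio of two diagonal entries of $D'D$ is the product of a number in $[1,\kappa]$ and a number in $[1/\kappa,1]$, so it is at most $\kappa$. □

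The following proposition is the central step. A small change of a balanced word enforces the statistics $\nu$ on an arbitrarily long range of step sizes.

**Proposition 2.8.** *Let $0<\varepsilon\le1/2$ and $N>0$, and let $\mathcal A$ be a finite set of letters with $\|g-F\|\le C_0+1$. There is $\bar r>0$ such that for each $r\in(0,\bar r)$ there is an $L$ with the following property. Every $(F,N)$-balanced word $w=(g_1,\dots,g_L)$ over $\mathcal A$ has a substitute $\tilde w=(\tilde g_1,\dots,\tilde g_L)$ for which*

(a) *$\sum\tilde g_i=\sum g_i$ and $\sum\|\tilde g_i-g_i\|\le\varepsilon L$;*

(b) *each $\tilde g_i$ is a control letter or satisfies $\|\tilde g_i-g_i\|\le\varepsilon$;*

(c) *$\rho(\pi^a_{\tilde w}(x),\nu)\le\varepsilon$ for all $x\in B$ and $a\in I=[r,\bar r]$.*

**Proof.** Let $n$ be a large perfect square and $\eta=1/n$, and take $G_i,\gamma_i,\nu_i$ from Lemma 2.3. Adding $G_i-F$ to every letter of a subword of $w$ produces a $(G_i,N)$-balanced word over a finite alphabet. Choose $\bar r$ so that Lemma 2.4 applies for all $i$. Given $r$, take $m$ large and $\ell=nm$, so that $e^{\eta a\ell}=e^{am}$. We overwrite $w$ from left to right.

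*Loops.* A loop of type $i$ consists of four consecutive words $w_{\rm rot},w_{\rm out},w',w_{\rm in}$. The word $w'$ has length $\ell$ and is obtained by adding $G_i-F$ to the letters of $w$ in those places. Lemma 2.4 gives curves $p_0,p_1$ for $w'$. By Lemma 2.6(a), we can let $w_{\rm out}$ carry $0$ to $p_0(a)$ and $w_{\rm in}$ carry $p_1(a)$ to $0$. The word $w_{\rm rot}$ will be chosen below.

For every $a\in I$ the loop fixes $0$, and the path of $0$ has occupation measure within $C\eta$ of $\nu_i$. Let $M(a)$ be the derivative at $0$ of the last three words. Each step has derivative $\mathrm{Id}+O(a)$, so (2.3) gives

$$\|M(a)\|\|M(a)^{-1}\|\le e^{Ca\ell},\qquad\log\det M(a)\le a\ell\Big(\int\operatorname{div}G_i\,d\nu_i+C\eta\Big).$$

*Cycles.* A cycle consists of $n$ consecutive loops of each type, followed by $C_1q\ell$ letters $-x$. By (2.1) and Lemma 2.7, for each single $a$ there are rotations, one per loop, for which the derivative of the cycle at $0$ has norm at most

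$$\exp(Ca\ell+C\eta\,anq\ell-C_1aq\ell)\le e^{-aq\ell}\le\tfrac14.\tag{2.7}$$

Here $C_1$ is a large integer depending only on $F$ and $d$. The inserted control letters make up a fraction at most $C\eta$ of the cycle. The path of $0$ thus has occupation measure within $C\eta$ of $\nu$.

The subword of $w$ underlying a cycle can take only finitely many values, and we make all choices once for each value. By uniform continuity there is $\delta>0$ such that the rotations chosen for $a$ give norm at most $1/3$ at all step sizes within $\delta$ of $a$. Choose pairwise disjoint sets $J_1,\dots,J_n\subset I$ such that each $I\setminus J_j$ is a finite union of disjoint closed intervals of length at most $\delta$. Thin neighborhoods of $n$ disjoint fine grids will do. For each $j$, Lemma 2.6(b) now provides words $w_{\rm rot}$ that give norm at most $1/3$ on all of $I\setminus J_j$. We call the result a cycle of class $j$.

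There are finitely many cycles. By compactness there is $\sigma>0$ such that, for $a\in I\setminus J_j$, every cycle of class $j$ maps $B_\sigma$ into itself and keeps all paths from $B_\sigma$ within $\eta$ of the path of $0$.

*The substitute.* Sufficiently many letters $F$, followed by sufficiently many letters $-x$, map $B$ into $B_\sigma$ for all $a\in I$. Call this word the reset. For $j=1,\dots,n$ in turn, write a reset and then a fixed number of cycles of class $j$. Take this number so large that the resets occupy a fraction at most $\eta$ of the total length $L'$.

So far $\sum\|\tilde g_i-g_i\|\le C\eta L'$. Put $L=(1+\sqrt\eta)L'$, and distribute $\sum_{i\le L'}(g_i-\tilde g_i)$ evenly over the remaining letters of $w$. Each of these changes by at most $C\sqrt\eta$.

All paths from $B$ stay in $B$, and each $a$ lies in at most one $J_j$. Hence at least $n-1$ of the $n$ sections follow their reference paths, and $\rho(\pi^a_{\tilde w}(x),\nu)\le C\sqrt\eta$. For large $n$ we obtain (a)–(c). □

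## 3. Proof of Theorem 1.1

**Part (i).** Fix an input sequence for which Lemma 2.1 holds on $B_{2R}$, for $g=\operatorname{div}f$ and for $g=\langle\nabla\phi,f\rangle$ with $\phi$ any monomial. Summing the Taylor expansions of $\phi(X^a_{k+1})-\phi(X^a_k)$ gives, uniformly in $x$,

$$\limsup_{n\to\infty}\Big|\frac1n\sum_{k<n}\langle\nabla\phi(X_k^a),f(X_k^a,U_{k+1})\rangle\Big|=O(a).\tag{3.1}$$

For small $a$, the map $x\mapsto X_n^a$ is injective and sends each $B_s$, $s\ge2R$, into itself. Its Jacobian $\mathcal J_n>0$ therefore satisfies $\int_{B_s}\sum_nn^{-2}\mathcal J_n\,dx<\infty$. Thus $\mathcal J_n(x)=O(n^2)$ for almost every $x$. Since $\log\det(\mathrm{Id}+aDf)=a\operatorname{div}f+O(a^2)$, for these $x$ we get

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\operatorname{div}f(X_k^a,U_{k+1})\le O(a).\tag{3.2}$$

Let $a_i\to0$, let $x_i$ satisfy (3.2) for $a_i$, and let $\nu_i$ be a limit point of $(\nu_n^{a_i,x_i})_n$. All $\nu_i$ are carried by $B_{2R}$, so it suffices to show that every limit point $\nu$ of $(\nu_i)$ lies in $\mathcal M(F)$. Lemma 2.1 and (3.2) give (1.3). Likewise, (3.1) gives $\int\langle\nabla\phi,F\rangle\,d\nu=0$ for polynomials, and hence for all $\phi\in C^1$. Applied to $\phi\circ\varphi_t$, where $\varphi_t$ is the flow of $F$, this says that $\int\phi\circ\varphi_t\,d\nu$ is constant in $t$. So $\nu$ is invariant.

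**Part (ii).** A substitution worsens the balance of the sequence. The next application of Proposition 2.8 can therefore start only at much smaller step sizes, which leaves a gap. We arrange that each gap affects only a small fraction of the time.

Group the non-negative integers into consecutive sets $E_0=\{0\}$, $E_1=\{1,2\},\dots$ with $|E_i|=i+1$. A *pair* is any $(j,k)\in E_{i-1}\times E_i$, $i\ge1$.

*Parameters.* Start with $\mathcal A_0=\{F\}$, $N_0=1$, $r_0=a_0$ and any $\varepsilon_0\in(0,1/2]$. Whenever $(\varepsilon_j,N_j,\mathcal A_j)$ has been defined, choose a positive $r_{j+1}<r_j/2$ below the number $\bar r$ that Proposition 2.8 gives for these data.

At stage $k\ge1$, for each pair $(j,k)$, apply the proposition with the data $(\varepsilon_j,N_j,\mathcal A_j)$ and $r=r_k$. We obtain a length $L_{jk}$ and a substitution rule for which (c) holds on $[r_k,r_{j+1}]$. Let $\mathcal A_k$ consist of $\mathcal A_{k-1}$ and the finitely many letters of all these substitutes. By (b) and induction,

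$$\|g-F\|\le C_0+\varepsilon_0+\dots+\varepsilon_{k-1}\qquad(g\in\mathcal A_k).$$

By Gronwall's lemma there is $\delta_k>0$ such that (c) persists, with $2\varepsilon_j$ in place of $\varepsilon_j$, if the letters of such a substitute are changed by at most $\delta_k$ in total norm. Put

$$L_k=\max_jL_{jk},\qquad N_k=N_{k-1}+2L_k,\qquad\varepsilon_k=\min\{\varepsilon_{k-1}/2,\ 2^{-k}\delta_k/L_k\}.$$

As $\sum\varepsilon_k\le1$, the proposition remains applicable at all stages.

*Blocks.* Let $Z_0=[0,1]$ and $\beta_0=0$. For $i\ge1$, choose a partition $(Z_k)_{k\in E_i}$ of $[0,1]$ into sets of measure $1/(i+1)$, such that $U_0$ and $U_1$ lie in different cells with probability at most

$$\beta_i=\big(2(i+1)\max\{L_k:k\in E_i\cup E_{i+1}\}\big)^{-1}.$$

To obtain it, take a high Rokhlin tower with a small residual set, and split the base and the residual set into $i+1$ equal parts.

For a pair $(j,k)\in E_{i-1}\times E_i$, consider the maximal runs of times $n\in\mathbb Z$ with $T^nu\in Z_j\cap Z_k$. They are almost surely finite. Cut each run, from its beginning, into *$(j,k)$-blocks* of length $L_{jk}$ and a shorter remainder. Taken over all pairs in $E_{i-1}\times E_i$, the ends of runs have density at most $\beta_{i-1}+\beta_i$. The remainders therefore have total density at most $1/i$.

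*Construction of $f$.* We define letter-valued functions $f_k(u)$, starting with $f_0\equiv F$. The sequence $(f_k(T^nu))_n$ arises from $(f_{k-1}(T^nu))_n$ by applying the substitution for $(j,k)$ on every $(j,k)$-block, for all $j$. This rule is measurable and commutes with the shift, so it defines $f_k$.

By induction, $f_k$ takes values in $\mathcal A_k$ and all its words are $(F,N_k)$-balanced. Indeed, every stage strictly between $j$ and $k$ acts on a cell disjoint from $Z_j$ or from $Z_k$. Hence $f_{k-1}=f_j$ on a $(j,k)$-block, and the substitution is applicable there. It preserves the sum over each block, and an interval cuts at most two blocks. The balance constant thus grows by at most $2L_k$.

Balance and the ergodic theorem give $Ef_k=F$. By (a), all substitutions with first index $j$ together change the function by at most $\varepsilon_j$ in the norm $E\|\cdot\|$. So $f_k$ converges in $C^1$, almost surely and in the mean, to a letter-valued function $f$. On the exceptional set put $f=F$. Then $f$ is admissible, it has mean field $F$, and $E\|f-F\|\le2\varepsilon_0$. Its values are gradients if $F$ is one.

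*Occupation measures.* Call a $(j,k)$-block *spoiled* if the sum of $\|f-f_k\|$ over it exceeds $\delta_k$. After stage $k$, the cell $Z_k$ is touched only by pairs whose first index is at least $k$. Hence $E(\|f-f_k\|1_{Z_k})\le2\varepsilon_k$, and the spoiled blocks of stage $k$ cover a set of times of density at most

$$2\varepsilon_kL_k/\delta_k\le2^{1-k}.$$

Only countably many densities are involved, so these bounds hold outside one null set that does not depend on $a$ or $x$.

Now let $a\in[r_{l+1},r_l]$ with $l\in E_i$, $i\ge1$. Consider all pairs with $j<l<k$. For each of them $a\in[r_k,r_{j+1}]$. They are the pairs with $k\in E_i$, $k>l$, and those with $j\in E_i$, $j<l$. Their blocks are disjoint and, apart from remainders, cover all times spent outside $Z_l$. The times not covered by an unspoiled block of this family thus have density at most $3/i+2^{1-i}$.

Every path eventually enters $B$ and stays there. From then on, its occupation measure over each of these unspoiled blocks is within $2\varepsilon_j\le2\varepsilon_{i-1}$ of $\nu$. Consequently

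$$\sup_x\limsup_{n\to\infty}\rho(\nu_n^{a,x},\nu)\le2\varepsilon_{i-1}+2\big(3/i+2^{1-i}\big).$$

As $a\to0$ we have $i\to\infty$, which proves (1.4). □

## 4. Proof of Theorem 1.2

Write $\|\cdot\|_s$ for the $C^s$ norm on $B$. Let $\mathcal C$ be the finite set consisting of the smooth letters $F$, $0$, $\pm x$ and the constants $\pm e$ used in Lemma 2.6. We shall prove Proposition 2.8 for smooth alphabets, with smooth substitutes and with (b) replaced, for any prescribed $s\ge1$, by

(b′) *each $\tilde g_i$ is within $\varepsilon$, in the norm $\|\cdot\|_s$, of $g_i$ or of a member of $\mathcal C$.*

This suffices. In Section 3, take $s=j+1$ for the pairs $(j,k)$. Since each $\mathcal A_k$ is finite and $\sum\varepsilon_j<\infty$, the union of the alphabets is bounded in every $\|\cdot\|_s$. By the Arzelà–Ascoli theorem, the values of $f$ are smooth and obey the same bounds. We then put $\Phi(x,u)=\Phi(0)-\int_0^1\langle f(tx,u),x\rangle\,dt$.

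We modify the proof of the proposition in three places.

*Paths and directions.* The $\gamma_i$ are now equilibria. Adding a small cut-off quadratic form to $\Phi$, we can arrange that $\|G_i-F\|_s\le\eta$ and that $DG_i(\gamma_i)$ has distinct nonzero eigenvalues $\mu_1,\dots,\mu_d$. Let the columns of $O\in SO(d)$ be the eigenvectors.

In the absence of $\theta$, (2.4) is a contraction already for $\beta=0$. The derivatives of each order of the $h_i$ are bounded independently of $\ell$ and $w$, and the $a$-derivatives of the matrix coefficients in (2.4) decay exponentially in $|i-j|$. Repeated differentiation of (2.4) therefore shows that $p_0,p_1$ are bounded in $C^\infty(I)$, independently of $\ell$ and $w$.

The same argument applies to the induced recursion for a point together with a tangent direction. The point $\gamma_i$ with the $j$th eigendirection is a hyperbolic equilibrium of the induced flow, with eigenvalues $\mu_1,\dots,\mu_d$ and $\mu_l-\mu_j$, $l\ne j$. The required $C^2$ version of Lemma 2.2 has the same proof as before. Indeed, the sums in the definition of balance lie in a finite-dimensional space, on which all norms are equivalent. The boundary conditions project to those for the position, so by uniqueness the underlying path is that of Lemma 2.4 for every $j$.

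We thus obtain $d$ transported directions along this path, and

$$Dw'^a(p_0(a))=V_1(a)\Lambda(a)V_0(a)^{-1}.\tag{4.1}$$

Here $V_0,V_1$ are bounded in $C^\infty(I)$ independently of $\ell$ and $w$, and are as close to $O$ as we wish when $\bar r$ is small. The matrix $\Lambda$ is diagonal. A piece of duration $t$ multiplies the $j$th direction by a factor close to $e^{t\mu_j}$, so

$$0<\Lambda_{jj}(a)\le e^{a\ell(\mu_j+\eta)}.\tag{4.2}$$

*Smooth controls.* In Lemma 2.6(a) we now have $\Gamma(a)-ae\to0$ and $\tilde v:=v+e\to0$ in $C^\infty(I)$ as $m\to\infty$. Parametrize the curve by $t=\langle\Gamma,e\rangle$, and let $\psi$ be the primitive of $\langle\tilde v,\Gamma'\rangle$ that vanishes at one end. In place of Whitney's extension, use

$$\Psi(x)=-\langle e,x\rangle+\psi(t)+\langle\tilde v(t),x-\Gamma(t)\rangle,\qquad t=\langle x,e\rangle.$$

Its gradient on the curve is $v$. Functions of one variable are continued to the line by Seeley's extension operator [15], which is linear and continuous in $C^\infty$. Then $[\Psi]$ tends in $C^\infty$ to a member of $\mathcal C$. Along the reference paths, the derivatives of $w_{\rm out}$ and $w_{\rm in}$ are $(1\pm a)^{2m}(\mathrm{Id}+o(1))$, with the error in $C^\infty(I)$. Absorbing these errors in $V_0,V_1$, we get

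$$M(a)=(1-a^2)^{2m}V_1(a)\Lambda(a)V_0(a)^{-1}.$$

For a stretch, use $\Psi(x)=\frac12h(\langle x,e\rangle)\langle x,\zeta\rangle^2$ with $h$ from (2.6). If $t(\cdot)$ stays bounded in $C^\infty(I)$, then $h\to0$, and this letter also tends to a member of $\mathcal C$.

*Smooth rotations.* For $d=1$ none are needed. Let $d\ge2$. By Sard's theorem the map (2.5) has a regular point $t^*$, and hence a smooth right inverse near $P^*=\mathcal P(t^*)$. A matrix $X$ near a rotation $Q$ can be written as

$$X=(XQ^{-1}P^*)(P^*)^{-1}Q.$$

This is a product of $3k_d$ stretches whose parameters depend smoothly on $X$, on a neighborhood of $Q$ whose size depends only on $d$.

Let $\Pi\in SO(d)$ permute the coordinate axes cyclically, up to sign. Replace $w_{\rm rot}$ by a word with derivative $V_0(a)$, and end each loop with a word with derivative $\Pi V_1(a)^{-1}$. The loop then has derivative $(1-a^2)^{2m}\Pi\Lambda(a)$. By (4.2), $d$ consecutive loops of type $i$ have a diagonal derivative of norm at most

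$$\exp\big(a\ell(\operatorname{div}G_i(\gamma_i)+d\eta)\big).$$

Taking $n$ divisible by $d$, we obtain (2.7) for all $a\in I$ with one and the same cycle.

The inserted letters still form a fraction at most $C\eta$, and for large $m$ they satisfy (b′). The final correction of the sum changes each remaining letter by at most $C'\sqrt\eta$ in $\|\cdot\|_s$, where $C'$ depends on $F$, $s$ and $\mathcal A$ but not on $\eta$. The rest of the proof of Proposition 2.8 is unchanged. □
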